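# How Many Pairs Does Cross-Modality Distillation Need? A Sharp Exchange Law with Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modality distillation trains a student on one modality to reproduce a teacher on another. Paired data are scarce, while unpaired samples of each modality are cheap. We determine how many pairs the unpaired samples can replace when the student is a linear map of fixed features. Given $m$ pairs and $N\ge m$ unpaired samples per modality, the minimax excess risk is, up to constants,

$$\sum_i\lambda_i\min\{1,\nu_i/m\}.$$

Here $\lambda$ is the spectrum of the features, $\delta$ is a spectral distance between the modalities, and $\nu_i$ counts the eigenvalues within relative distance $\max\{\delta,\sqrt{m/N}\}$ of $\lambda_i$. The formula holds for every spectrum under an eighth-moment condition. It has no dimensional or logarithmic factors, and a convex estimator attains it. For $\delta=0$ and evenly spread or power-law spectra, the data are worth $\sqrt{mN}$ pairs, down to an error of order $1/m$. With an evenly spread spectrum in dimension $d$, a bounded number of pairs therefore suffices once $N$ is of order $d^2$, whereas every method using pairs alone needs order $d$. The main tool is a bound for principal component analysis that remains valid at resolutions much finer than the error of the sample covariance.

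## 1 Introduction

A representation learned on a data-rich modality, such as images, can supervise a model for sketches, depth or audio (Gupta et al., 2016). The usual bridge is a set of examples recorded in both modalities. Collecting these pairs is often the main cost.

Lin et al. (2024) formulate this procedure with contrastive losses. They bound its error by a distance between the modalities plus complexity terms, and they observe that accuracy survives large reductions in the number of pairs. In their bound, the pairs pay for the complexity of the whole student class. Unpaired data enter only through the quality of the teacher.

There is reason to expect more from unpaired data. Independently trained representations often have similar geometry (Huh et al., 2024), and some can be aligned without any pairs (Conneau et al., 2018; Jha et al., 2025). On the other hand, no amount of unpaired data reveals a rotation between two isotropic Gaussians. A theory of distillation should say how many pairs are needed between these extremes, and how that number depends on the distance between the modalities.

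We answer both questions for students that are linear in fixed, possibly nonlinear, features. The mechanism is simple. If the modalities have similar geometry, a principal direction of the teacher is explained by target directions of similar variance. Unpaired data sort the directions by variance, so pairs are needed only to align directions whose variances nearly coincide. The optimal division of work occurs at relative resolution $\sqrt{m/N}$, whatever the spectrum.

The contributions are the following.

- **An upper bound for arbitrary couplings.** The error of a simple estimator is at most a modality gap plus a weighted count of nearly equal eigenvalues (Theorem 3.2). Only the two marginals are subject to a moment condition.
- **A matching lower bound for every spectrum** (Theorem 3.3). It applies to all algorithms, including contrastive ones. For evenly spread spectra, $mN\gtrsim d^2$ is necessary even when the two feature vectors are exact rotations of one another.
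- **A dimension-free bound for empirical eigenvectors** (Lemma 3.1). It requires no eigengap, no independent coordinates and no bound on the condition number.

## 2 Related Works

**Cross-modality transfer and alignment.** Tran et al. (2026) study distillation without pairs. Gupta et al. (2026) relate independently trained contrastive models by orthogonal maps. The idea of matching spectral directions is established. Hoshen and Wolf (2018) initialize word translation with principal components. Functional maps ask a correspondence to commute with two Laplacians (Ovsjanikov et al., 2012), and Fumero et al. (2024) apply this to neural representations. Fan et al. (2023) match graphs by comparing eigenvectors with nearby eigenvalues. Our estimator belongs to this family. To our knowledge, its optimality and the exchange law between $m$ and $N$ are new.

**Contrastive learning.** Oko et al. (2025) and Lin and Mei (2025) derive downstream guarantees from approximate sufficiency, with sample bounds in terms of positive pairs. Nakada et al. (2023) analyze linear multimodal contrastive learning and exploit an unpaired pool by finding true pairs hidden in it. Our unpaired samples are independent and contain no hidden pairs.

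**Theoretical results on eigenvectors.** Classical perturbation bounds compare an eigengap with the size of the perturbation (Davis and Kahan, 1970). Relative versions adapt to decaying spectra (Reiss and Wahl, 2020; Jirak and Wahl, 2023). Random matrix theory describes eigenvector overlaps at finer scales for linear images of independent coordinates (Ledoit and Péché, 2011; Knowles and Yin, 2017). Those results are asymptotic or lose small powers of the dimension, and we need constant factors under a moment condition alone. Our proof follows a resolvent along a stopped martingale, an idea used for Wigner matrices by von Soosten and Warzel (2019).

## 3 Methodology

**Notations.** Let $z=\phi_A(x_A)$ be the teacher's features on the source modality. Let $x=\phi_B(x_B)$ be fixed features of the target modality. Both are finite-dimensional, with positive definite second-moment matrices $\Sigma_A$ and $\Sigma_B$. We observe $m$ pairs $(z,x)$, together with $N\ge m$ copies of $z$ and $N$ copies of $x$. All draws are independent.

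With unlimited pairs, the best linear student is $W=\mathbb E[zx^\top]\Sigma_B^{-1}$. We measure a student $f$ by

$$\mathcal E(f)=\mathbb E\|f(x)-Wx\|^2 .$$

For a matrix $V$, this equals $\|(V-W)\Sigma_B^{1/2}\|_F^2$, the excess of the distillation loss $\mathbb E\|z-Vx\|^2$.

Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be the eigenpairs of $\Sigma_A$ and $\Sigma_B$. Put

$$\rho_{ij}=\frac{\mathbb E[\langle u_i,z\rangle\langle v_j,x\rangle]}{\sqrt{\alpha_i\beta_j}},
\qquad
\Gamma_h=\sum_{i,j:\ |\log(\alpha_i/\beta_j)|>h}\alpha_i\rho_{ij}^2 .$$

The matrix $\rho$ has operator norm at most one. We call $\Gamma_h$ the *modality gap at resolution $h$*. It is the teacher variance explained by target directions whose variance differs from the teacher's by more than a factor $e^h$.

For a spectrum $\lambda$, define

$$\nu_i(h)=\#\{j:|\log(\lambda_j/\lambda_i)|\le h\},
\qquad
\Phi_{h,m}(\lambda)=\sum_i\lambda_i\min\{1,\nu_i(h)/m\}.$$

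We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the moment constant $K$ below.

### 3.1 Framework of Spectrally Banded Distillation

Fix $h\in(0,1]$. For $b\in\mathbb Z$, let $\Lambda_b=e^{bh}$ and call $I_b=[\Lambda_b,\Lambda_{b+1})$ a *bin*. A subscript $b\pm k$ denotes the sum over bins $b-k,\dots,b+k$.

**Step 1.** Use the unpaired data to split each feature space according to variance.

**Step 2.** Use the pairs to regress each teacher bin on the neighboring target bins.

**Step 3.** Apply a head to the distilled features. It may be trained on the source modality or on target labels.

> **Algorithm 1: Spectrally banded distillation**
>
> 1. Compute the empirical second moments $\hat\Sigma_A,\hat\Sigma_B$ of the unpaired samples. Let $\hat P_b,\hat Q_b$ be their spectral projectors for $I_b$.
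> 2. For each $b$ with $\hat P_b\ne0$, let $\hat V_b$ minimize $\sum_{l=1}^m\|\hat P_bz_l-Vx_l\|^2$ over
> $$\mathcal V_b=\{V:\ V=\hat P_bV\hat Q_{b\pm3},\ \|V\|\le9\}.$$
> 3. Return $\hat W=\sum_b\hat V_b$ and use $\hat Wx$ as the target representation.

The computation consists of two eigendecompositions and convex least-squares problems.

### 3.2 Theoretical Analysis

**Assumption 3.1.** For every vector $v$ of the appropriate dimension,

$$\|\langle v,z\rangle\|_8\le K\|\langle v,z\rangle\|_2,\qquad
\|\langle v,x\rangle\|_8\le K\|\langle v,x\rangle\|_2 .$$

Gaussian features satisfy this with $K=2$. The assumption allows heavy tails and dependent coordinates, and it places no restriction on how $z$ and $x$ are coupled.

We first analyze Step 1. Let $P_b,Q_b$ be the spectral projectors of $\Sigma_A,\Sigma_B$ for $I_b$. The variance that *leaks* into wrong empirical bins is

$$\mathcal L_A=\sum_b\Lambda_b\|(I-\hat P_{b\pm1})P_b\|_F^2,$$

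and $\mathcal L_B$ is defined in the same way.

**Lemma 3.1.** Under Assumption 3.1, if $N^{-1/2}\le h\le1$, then

$$\mathbb E\,\mathcal L_A\lesssim\Phi_{h,Nh^2}(\alpha),\qquad
\mathbb E\,\mathcal L_B\lesssim\Phi_{h,Nh^2}(\beta).$$

*Proof Sketch.* We move from $\Sigma$ to $\hat\Sigma$ one sample at a time. A single quantity, the $L_4$ norm of a quadratic form in the resolvent, controls the drift and the variance of each step, including its own. Its initial value is a Hilbert transform of the spectrum. The $L^2$ and weak $L^1$ bounds for that transform let us sum over bins without losing a logarithm. The details are in Appendices A.2 and A.3.

Thus, at resolution $h$, sorting directions with $N$ unpaired samples costs no more than aligning them with $Nh^2$ pairs. Combining this with Step 2 gives the upper bound.

**Theorem 3.2.** Under Assumption 3.1, for every $h\in[\sqrt{m/N},1]$, Algorithm 1 satisfies

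$$\mathbb E\,\mathcal E(\hat W)\lesssim\Gamma_h+\Phi_{h,m}(\alpha)+\Phi_{h,m}(\beta).$$

The proof is in Appendix A.4. The first term is the price of trusting the shared geometry. In the other terms, each direction is charged for its number of spectral neighbors, where ordinary least squares would charge it the full dimension.

To state optimality, fix $K\ge2$. Let $\mathcal P(\lambda,\delta)$ consist of all laws that satisfy Assumption 3.1, have $\alpha=\beta=\lambda$, and have $\Gamma_\delta=0$. The number $\delta$ is the spectral distance between the modalities.

**Theorem 3.3 (exchange law).** Let $\lambda$ be any spectrum, $1\le m\le N$, $\delta\in[0,1]$, and $h=\max\{\delta,\sqrt{m/N}\}$.

(a) With the infimum taken over all estimators, linear or not,

$$\inf_{\hat f}\ \sup_{\mathcal P(\lambda,\delta)}\mathbb E\,\mathcal E(\hat f)\ \asymp\ \sum_i\lambda_i\min\Big\{1,\frac{\nu_i(h)}m\Big\}.$$

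(b) Let $\delta=0$. Over the smaller class in which $x$ is Gaussian and $z=Ox$ for an orthogonal matrix $O$, the minimax risk is still at least

$$c\sum_{i:\ \nu_i(h)\ge Cm}\lambda_i .$$

Both lower bounds hold even if the law of $x$ is known. The proof is in Appendix A.5.

Finally, the guarantee passes to downstream tasks.

**Corollary 3.4.** Let $y$ be any label. Let $\psi(v)=\arg\max_k\langle\theta_k,v\rangle$ be a head with $\|\theta_k\|\le1$, and write $\operatorname{mar}(v,y)=\langle\theta_y,v\rangle-\max_{k\ne y}\langle\theta_k,v\rangle$. Simultaneously for all such labels and heads, and all $\gamma>0$,

$$\mathbb P\big(\psi(\hat Wx)\ne y\big)\le\mathbb P\big(\operatorname{mar}(Wx,y)\le\gamma\big)+4\mathcal E(\hat W)/\gamma^2 .$$

*Proof.* A perturbation of norm at most $\gamma/2$ changes the margin by at most $\gamma$. Apply Markov's inequality to $\|\hat Wx-Wx\|^2$. ∎

## 4 Examples and Discussion

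### 4.1 Main Consequences

Normalize $\sum_i\lambda_i=1$ and define the effective number of pairs

$$m_{\rm eff}=m/h=\min\{\sqrt{mN},\ m/\delta\}.$$

Theorem 3.3 gives the following minimax risks, up to constants.

| Spectrum in dimension $d$ | $\nu_i(h)$ | Risk at $N=m$ | Risk at any $N\ge m$ |
|---|---|---|---|
| Isotropic | $d$ | $\min\{1,d/m\}$ | $\min\{1,d/m\}$ |
| Evenly spread, $\lambda_i\propto e^{-i/d}$ | $1+dh$ | $\min\{1,d/m\}$ | $\min\{1,\ 1/m+d/m_{\rm eff}\}$ |
| Power law, $\lambda_i\propto i^{-a}$ | $1+ih$ | $m^{1-a}$ | $1/m+m_{\rm eff}^{1-a}$ |

The last row assumes $1<a<2$ and $d\ge m_{\rm eff}$, and its constants depend on $a$. The column $N=m$ is also a lower bound for every method that fits the student on pairs alone, whatever loss it uses.

**The geometric-mean law.** Take an evenly spread spectrum and $\delta=0$. A small error $\varepsilon$ is achievable, up to constants, exactly when

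$$m\gtrsim1/\varepsilon\qquad\text{and}\qquad mN\gtrsim d^2/\varepsilon^2 .$$

By Theorem 3.3(b), the error stays above a constant when $mN\le cd^2$, even with noiseless pairs.

**The role of the modality distance.** Unpaired data stop improving the rate at $N\asymp m/\delta^2$. In the last two rows, a pair can therefore be made worth $1/\delta$ pairs, and no more.

### 4.2 More Discussion about the Method

**Relation to similarity matching.** Relational distillation, including the CMD loss of Lin et al. (2024), compares similarities within the two modalities. For an independent pair $(z',x')$, set $\Delta^2=\mathbb E(\langle z,z'\rangle-\langle x,x'\rangle)^2$. The rows and columns of $(\rho_{ij}^2)$ sum to at most one, so

$$\Delta^2=\sum_i\alpha_i^2+\sum_j\beta_j^2-2\sum_{i,j}\alpha_i\beta_j\rho_{ij}^2\ \ge\ \sum_{i,j}\rho_{ij}^2(\alpha_i-\beta_j)^2 .$$

Every term of $\Gamma_h$ has $|\alpha_i-\beta_j|\ge h\alpha_i/2$. Hence, for every $t>0$,

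$$\Gamma_h\le\sum_{\alpha_i<t}\alpha_i+\frac{4\Delta^2}{h^2t}.$$

Equal similarities thus imply $\delta=0$. The converse fails. Let $z=U(s+e)$ and $x=U'(s+e')$, where $U,U'$ are orthogonal and $s,e,e'$ are centered and uncorrelated. If the two noises have the same covariance and it commutes with that of $s$, then $\delta=0$ at every noise level.

**Why classical perturbation bounds are not enough.** For the evenly spread spectrum, the Frobenius norm of $\hat\Sigma-\Sigma$ bounds the leakage by $d/(Nh^2)$. This leads to the rate $d/(m^{2/3}N^{1/3})$ and requires $N\gtrsim d^3$ for bounded $m$. Lemma 3.1 gives $d/(Nh)$ when $h\ge1/d$. For $m\ll d$, the optimal resolution $\sqrt{m/N}$ is far below the relative operator-norm error $\sqrt{d/N}$ of the sample covariance.

**Limitations.** The upper bound concerns squared-loss distillation on fixed features. It does not cover training a deep encoder, and we report no experiments. The gain requires comparable variances in the two modalities, and the optimal $h$ depends on $\delta$. Optimality is in the minimax sense. For a particular non-Gaussian law, higher moments may permit further savings.

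## 5 Conclusion

For linear distillation between modalities with a common spectrum, the required number of pairs is determined by near-coincidences among the eigenvalues. The resolution at which eigenvalues count as coincident is the larger of the modality distance and $\sqrt{m/N}$. For evenly spread and power-law spectra, close modalities turn $m$ pairs and $N$ unpaired samples into $\sqrt{mN}$ effective pairs, and no algorithm has a better worst-case rate.

## Appendix A: Detailed Proofs of the Lemmas and Theorems

### A.1 Preliminaries

We use the following known facts.

- **(F1)** Martingale differences with values in $L_4$ satisfy $\mathbb E\|\sum_kD_k\|_4^2\le C\sum_k\mathbb E\|D_k\|_4^2$ (Pisier, 1975).
- **(F2)** The Hilbert transform $H$ is bounded on $L^2(\mathbb R;L_4)$. It also satisfies $|\{t:\|Hf(t)\|_4>u\}|\le Cu^{-1}\int\|f(t)\|_4\,dt$ for all $u>0$ (Benedek et al., 1962).
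- **(F3)** An $n\times n$ skew-symmetric matrix with independent uniform signs above the diagonal has norm at most $C\sqrt n$ with probability at least $1/2$ (Vershynin, 2018).
- **(F4)** A Haar-distributed $U\in O(n)$ satisfies $\mathbb P(\operatorname{tr}U\ge n/2)\le2e^{-cn^2}$ (Meckes, 2019).

Let $n_b$ be the number of eigenvalues in $I_b$, and put $\kappa(n)=\min\{n,n^2/m\}$. For $\sigma\in[0,1]$,

$$\kappa(n+n')\le4\kappa(n)+4\kappa(n'),\qquad n\sigma\le\kappa(n)+m\sigma^2. \tag{1}$$

If $\lambda_i\in I_b$, then $n_b\le\nu_i(h)\le n_{b\pm1}$. Consequently,

$$\Phi_{h,m}(\lambda)\asymp\sum_b\Lambda_b\kappa(n_b). \tag{2}$$

The next lemma uses a standard truncation argument; compare Koltchinskii and Mendelson (2015).

**Lemma A.1.** Let $w$ satisfy the moment condition, with $\Omega=\mathbb Eww^\top\preceq I$ and $\operatorname{tr}\Omega\le cn$. With probability at least $1-e^{-cn}$, the empirical second moment of $n$ copies is at least $\Omega-I/2$.

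*Proof.* Let $q(u)=\min\{u^2,8K^4\}$. For unit $v$, the fourth-moment bound gives $\mathbb Eq(\langle v,w\rangle)\ge v^\top\Omega v-1/8$. By symmetrization and contraction, $\sup_v(\mathbb E-\hat{\mathbb E})q(\langle v,w\rangle)$ has expectation at most $C\sqrt{\operatorname{tr}\Omega/n}\le1/8$. By bounded differences, it exceeds $3/8$ with probability at most $e^{-cn}$. Finally, $u^2\ge q(u)$. ∎

### A.2 A Local Resolvent Estimate

In this subsection and the next, $x$ denotes the features of either modality. Its second moment is $\Sigma$, with eigenpairs $(\lambda_j,u_j)$, and $\hat\Sigma$ is computed from $N$ copies $x_1,\dots,x_N$.

**Lemma A.2.** Let $t>0$, $h\in(0,1]$, $\zeta=t(1+ih)$, and

$$s=\frac{1+h\,\|x^\top(\Sigma-\zeta)^{-1}x\|_4}{Nh^2}.$$

There is an event $\mathcal G$ such that $\mathbb P(\mathcal G^c)\lesssim s$ and

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,t^2\big\|(\hat\Sigma-\zeta)^{-1}-(\Sigma-\zeta)^{-1}\big\|_F^2\Big]\lesssim Ns^2 .$$

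*Proof.* If $s$ exceeds a small constant, take $\mathcal G$ empty. Assume from now on that $s$ is small. In particular, $N\ge4$ and $1/(Nh)\le sh\le1$.

**Normalization.** Put $T=\Sigma+tI$, $w=T^{-1/2}x$ and $\Omega=\mathbb Eww^\top\preceq I$. For a complex matrix $A$, define the seminorm

$$[A]=\|w^\top Aw\|_4,$$

where the norm is taken over a fresh copy of $w$. The singular value decomposition and Assumption 3.1 give $[A]\lesssim\|A\|_*$.

For $S\succeq0$, let $Z(S)=T^{1/2}(S-\zeta)^{-1}T^{1/2}$. This matrix is complex symmetric. If $S+tI\succeq T/4$, then

$$\|Z(S)\|\lesssim1/h,\qquad \|Z(S)w\|^2\lesssim|w^\top Z(S)w|/h. \tag{3}$$

Indeed, bound $T$ by $4(S+tI)$, diagonalize $S$, and use the following relations for $\lambda\ge0$:

$$\frac{\lambda+t}{|\lambda-\zeta|}\lesssim\frac1h,\qquad
\frac{\lambda+t}{|\lambda-\zeta|^2}=\frac1{th}\operatorname{Im}\frac{\zeta+t}{\lambda-\zeta}.$$

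Averaging (3) over $w$ gives

$$\|Z(S)\Omega^{1/2}\|_F^2\lesssim[Z(S)]/h. \tag{4}$$

**The stopped process.** Define

$$\Sigma_k=\Big(1-\frac kN\Big)\Sigma+\frac1N\sum_{l\le k}x_lx_l^\top,\qquad Z_k=Z(\Sigma_k).$$

Then $\Sigma_0=\Sigma$, $\Sigma_N=\hat\Sigma$ and $[Z_0]\le sNh$. For $k<N$, let $\Sigma_k^\circ=\Sigma_k-\Sigma/N\succeq0$. Let $\tau$ be the first $k<N$ at which one of the conditions

$$\Sigma_k^\circ+tI\succeq T/4,\qquad [Z_k-Z_0]\le sNh \tag{5}$$

fails. Set $\tau=N$ if there is no such $k$, and let $\mathcal G=\{\tau=N\}$.

The first condition holds automatically for $k\le N/2$. By (4),

$$\operatorname{tr}\Omega\lesssim\sum_j\frac{\lambda_j(\lambda_j+t)}{|\lambda_j-\zeta|^2}=\|Z_0\Omega^{1/2}\|_F^2\lesssim sN .$$

So Lemma A.1 applies to the first $\lceil N/2\rceil$ copies of $w$. It yields the first condition for all $k>N/2$, except with probability $e^{-cN}\lesssim s$.

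**One step.** Fix $k<\tau$ and condition on $x_1,\dots,x_k$. Write $Y=Z(\Sigma_k^\circ)$ and $w=T^{-1/2}x_{k+1}$. Both $Y$ and $Z_k$ satisfy (3), and the resolvent identity gives

$$Y-Z_k=Y\Omega Z_k/N. \tag{6}$$

Since $[Z_k]\le2sNh$ and $\|Y\|/N\lesssim1$, equations (4) and (6) imply

$$\|Z_k\Omega^{1/2}\|_F^2+\|Y\Omega^{1/2}\|_F^2\lesssim sN. \tag{7}$$

It follows that $\|Y-Z_k\|_*\lesssim s$, and hence $[Y]\lesssim sNh$.

Let $F=w^\top Yw/N$ and $g=1/(1+F)$. As $\Sigma_k^\circ\succeq0$, we have $\operatorname{Im}(\zeta F)\ge0$. Thus $|1+F|\ge th/|\zeta|\ge h/2$. Splitting according to whether $|F|\le1/2$ gives $|g|\le2+4|F|/h$. Together with (3), this shows

$$\|F\|_4\lesssim sh,\qquad\|g\|_4\lesssim1,\qquad\big\|\,\|Yw\|^2\big\|_4\lesssim sN. \tag{8}$$

By the Sherman–Morrison formula and (6),

$$D_k:=Z_{k+1}-Z_k=-\frac gNYww^\top Y+\frac1NY\Omega Z_k .$$

Writing $\mathbb E_k$ for the conditional expectation, (7) and (8) give

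$$\mathbb E_k\|D_k\|_*^2\lesssim s^2. \tag{9}$$

Now substitute $g=1-Fg$ and use (6) again. The first-order terms cancel in expectation, leaving

$$\mathbb E_kD_k=\frac1NY\,\mathbb E_k[Fg\,ww^\top]\,Y-\frac1{N^2}Y\Omega Y\Omega Z_k .$$

Each term has the form $N^{-1}Y\Omega^{1/2}A\,\Omega^{1/2}Z'$, with $Z'\in\{Y,Z_k\}$ and $\|A\|\lesssim sh$. For the first term, Hölder's inequality and Assumption 3.1 give $\|A\|\lesssim\|Fg\|_2\lesssim sh$. For the second, $\|A\|\le\|Y\|/N\lesssim sh$. Therefore (3) and (7) imply

$$\|\mathbb E_kD_k\|_*\lesssim s^2h,\qquad\|\mathbb E_kD_k\|_F\lesssim s^{3/2}/\sqrt N. \tag{10}$$

**Summing the steps.** Split $Z_\tau-Z_0$ into its martingale part and the sum of the conditional means. Apply (F1) to the seminorm $[\cdot]$, and orthogonality of martingale differences to the Frobenius norm. From (9) and (10),

$$\mathbb E\big([Z_\tau-Z_0]^2\big)\lesssim Ns^2+N^2s^4h^2,\qquad
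\mathbb E\|Z_\tau-Z_0\|_F^2\lesssim Ns^2 .$$

By Markov's inequality, the probability of stopping through the second condition in (5) is at most $C(1/(Nh^2)+s^2)\lesssim s$. On $\mathcal G$ we have $Z_\tau=Z(\hat\Sigma)$. Since $T\succeq tI$, the Frobenius bound proves the lemma. ∎

### A.3 Proof of Lemma 3.1

We prove a stronger statement. Lemma 3.1 follows from it by taking $m=Nh^2$ and using (2).

**Lemma A.3.** Let $m$ be a real number with $1\le m\le Nh^2$. There are deterministic numbers $\sigma_b\in[0,1]$ such that

$$m\sum_b\Lambda_b\sigma_b^2\lesssim\Phi_{h,m}(\lambda), \tag{11}$$

$$\mathbb E\|(I-\hat P_{b\pm1})P_b\|_F^2\lesssim\kappa(n_b)+m\sigma_b^2, \tag{12}$$

$$\mathbb E\min\{1,\operatorname{rank}(\hat P_b)/m\}\lesssim(1+n_{b\pm1})/m+\sigma_b. \tag{13}$$

*Proof.* **Choosing $\sigma_b$.** Let $S(t)=x^\top(\Sigma-t(1+ih))^{-1}x$. Let $p_j$ be the Cauchy density with center $a_j=\lambda_j/(1+h^2)$ and scale $ha_j$. Since $Hp_j(t)=(t-a_j)/\big(\pi((t-a_j)^2+h^2a_j^2)\big)$,

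$$S=\frac\pi{1+ih}(if-Hf),\qquad f(t)=\sum_j\langle x,u_j\rangle^2p_j(t).$$

Split $f=f'+f''$, where $f'$ contains the eigenvalues in bins with $n_b\le m$. Split $S=S'+S''$ accordingly. Recall that $\|\langle x,u_j\rangle^2\|_4\le K^2\lambda_j$.

For $\lambda_j\in I_b$ and $\lambda_k\in I_{b'}$, the convolution formula for Cauchy densities gives

$$\lambda_j\lambda_k\int p_jp_k\lesssim\frac{h\lambda_j\lambda_k(\lambda_j+\lambda_k)}{(\lambda_j-\lambda_k)^2+h^2(\lambda_j+\lambda_k)^2}\lesssim\frac{\sqrt{\Lambda_b\Lambda_{b'}}}{h(1+|b-b'|^2)}.$$

By the $L^2$ bound in (F2), Minkowski's inequality in $L_4$, and Young's convolution inequality,

$$\int\|S'(t)\|_4^2\,dt\lesssim\frac1h\sum_{n_b\le m}\Lambda_bn_b^2 .$$

For the other part, $\int\|f''(t)\|_4\,dt\lesssim J:=\sum_{n_b>m}\Lambda_bn_b$. Integrating the weak bound in (F2) gives

$$\int\min\{1,\|S''(t)\|_4^2/u^2\}\,dt\lesssim J/u\qquad(u>0).$$

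Take $u=m/h$ and combine the two estimates with (2):

$$m\int_0^\infty\min\{1,h^2\|S(t)\|_4^2/m^2\}\,dt\lesssim h\,\Phi_{h,m}(\lambda).$$

Choose $t_b\in I_b$ where the integrand is at most its average over $I_b$, and set $\sigma_b=\min\{1,h\|S(t_b)\|_4/m\}$. Since $|I_b|\ge h\Lambda_b$, this proves (11).

**From resolvents to projectors.** Fix $b$ and let $\zeta=t_b(1+ih)$. In terms of the empirical eigenpairs $(\hat\lambda_k,\hat u_k)$, put

$$X=h^2t_b^2\big\|(\hat\Sigma-\zeta)^{-1}-(\Sigma-\zeta)^{-1}\big\|_F^2
=\sum_{k,j}\langle\hat u_k,u_j\rangle^2\frac{h^2t_b^2|\hat\lambda_k-\lambda_j|^2}{|\hat\lambda_k-\zeta|^2|\lambda_j-\zeta|^2}.$$

Suppose one of the two eigenvalues lies in $I_b$ and the other lies outside $I_{b-1}\cup I_b\cup I_{b+1}$. The first is within $Cht_b$ of $\zeta$, and the two differ by at least $cht_b$. The corresponding fraction is then bounded below by a constant. Hence

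$$\|(I-\hat P_{b\pm1})P_b\|_F^2\lesssim\min\{n_b,X\},$$

$$\operatorname{rank}\hat P_b\le n_{b\pm1}+\|\hat P_b(I-P_{b\pm1})\|_F^2\le n_{b\pm1}+CX .$$

If $\sigma_b=1$, then (12) and (13) are immediate. Otherwise, put $r=1/m+\sigma_b$. Because $Nh^2\ge m$, Lemma A.2 gives $\mathbb P(\mathcal G^c)\lesssim r$ and $\mathbb E[X\mathbf 1_{\mathcal G}]\lesssim mr^2$. This proves (13).

It also bounds the left side of (12) by $C(n_br+mr^2)$. If $n_b=0$, that left side is zero. If $n_b\ge1$, then $n_b/m\le\kappa(n_b)$, and (12) follows from (1). ∎

### A.4 Proof of Theorem 3.2

Condition on the unpaired samples until the last step.

**Approximation.** Let $W^\circ=\sum_bP_bWQ_{b\pm1}$. In the two eigenbases, $W=\Sigma_A^{1/2}\rho\,\Sigma_B^{-1/2}$. Every discarded entry has $|\log(\alpha_i/\beta_j)|>h$, so $\mathcal E(W^\circ)\le\Gamma_h$.

The matrix $W^\circ$ is a sum of three shifted block-diagonal matrices, whose blocks have norm at most $e^h$. Thus $\|W^\circ\|\le3e<9$. In the same way, $W^\circ\Sigma_B^{1/2}=\Sigma_A^{1/2}\rho^\circ$ with $\|\rho^\circ\|\le3$.

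The matrix $V_b=\hat P_bP_{b\pm1}W^\circ\hat Q_{b\pm3}$ therefore lies in $\mathcal V_b$. Moreover,

$$W^\circ-\sum_bV_b=\sum_b(I-\hat P_{b\pm1})P_bW^\circ+\sum_b\hat P_bP_{b\pm1}W^\circ Q_{b\pm2}(I-\hat Q_{b\pm3}).$$

Multiply on the right by $\Sigma_B^{1/2}$. The first sum then has squared Frobenius norm at most $C\mathcal L_A$. The terms of the second sum have orthogonal ranges, so its squared norm is at most

$$C\sum_{b,b'}\Lambda_{b'}\|Q_{b\pm2}(I-\hat Q_{b\pm3})Q_{b'}\|_F^2 .$$

There are two kinds of terms.

- If $|b-b'|\le4$, then $\Lambda_{b'}\asymp\Lambda_b$, and the squared norm is at most $\sum_{|a-b|\le2}\|(I-\hat Q_{a\pm1})Q_a\|_F^2$.
- If $|b-b'|\ge5$, then $Q_{b\pm2}Q_{b'}=0$, and the squared norm is at most $\|\hat Q_{b\pm3}Q_{b'}\|_F^2$. Summing over these $b$ gives at most $7\|(I-\hat Q_{b'\pm1})Q_{b'}\|_F^2$.

Each kind contributes at most $C\mathcal L_B$ in total.

Let $V_b^*$ minimize $\mathbb E\|\hat P_bz-Vx\|^2$ over $\mathcal V_b$. The loss separates over the orthogonal ranges of the $\hat P_b$, so

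$$\mathcal E\Big(\sum_bV_b^*\Big)\le\mathcal E\Big(\sum_bV_b\Big)\lesssim\Gamma_h+\mathcal L_A+\mathcal L_B. \tag{14}$$

**Estimation.** Fix $b$. Let $\xi=\hat Q_{b\pm3}x$, viewed in a space of dimension $p_b=\operatorname{rank}\hat Q_{b\pm3}$. Write

$$S=\mathbb E\xi\xi^\top,\qquad e=\hat P_bz-V_b^*\xi,\qquad D=\hat V_b-V_b^*,\qquad \omega_b=\mathbb E\|\hat P_bz\|^2+\mathbb E\|\xi\|^2 .$$

The norm constraint always gives $\|DS^{1/2}\|_F^2\le18^2\omega_b$.

If $p_b\le cm$, Lemma A.1 applied to $S^{-1/2}\xi$ shows that $\hat{\mathbb E}\xi\xi^\top\succeq S/2$, except with probability $e^{-cm}$. Here $\hat{\mathbb E}$ averages over the pairs. The optimality conditions for $\hat V_b$ and $V_b^*$ imply

$$\hat{\mathbb E}\|D\xi\|^2\le\langle\hat{\mathbb E}[e\xi^\top],D\rangle,\qquad\langle\mathbb E[e\xi^\top],D\rangle\le0 .$$

On the good event, it follows that

$$\|DS^{1/2}\|_F\le2\big\|(\hat{\mathbb E}-\mathbb E)[e\xi^\top]S^{-1/2}\big\|_F .$$

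The right side has second moment at most $4\,\mathbb E[\|e\|^2\|S^{-1/2}\xi\|^2]/m$. By Cauchy–Schwarz and Assumption 3.1, applied separately to the two terms of $e$, this is at most $C\omega_bp_b/m$. Including the bad event and the case $p_b>cm$, we obtain

$$\mathbb E\|DS^{1/2}\|_F^2\lesssim\omega_b\min\{1,(1+p_b)/m\}. \tag{15}$$

**Summation.** Now let $n_b$ count the eigenvalues of both modalities in $I_b$. Split $\omega_b$ into the contribution of population bins within distance four of $b$ and the rest. The first part is at most $C\Lambda_bn_{b\pm4}$. The remaining parts sum over $b$ to at most $C(\mathcal L_A+\mathcal L_B)$.

Take expectations over the unpaired data. Apply (13) to the target modality, and then use (1):

$$n_{b\pm4}\,\mathbb E\min\{1,(1+p_b)/m\}\lesssim\kappa(n_{b\pm4})+m\sum_{|a-b|\le3}\sigma_a^2 .$$

Multiply by $\Lambda_b$ and sum. By (1), (2) and (11), the result is at most $C(\Phi_{h,m}(\alpha)+\Phi_{h,m}(\beta))$. By (11) and (12), the same bound holds for $\mathbb E(\mathcal L_A+\mathcal L_B)$. Combining (14) and (15) completes the proof. ∎

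### A.5 Proof of Theorem 3.3

The upper bound follows from Theorem 3.2, since $\Gamma_h\le\Gamma_\delta=0$.

For the lower bounds, take $x\sim\mathcal N(0,\operatorname{diag}\lambda)$. Projecting an estimator onto the linear functions of $x$ cannot increase its risk, so we may assume it is a matrix.

We make different bins independent and give their parameters independent priors. The loss is at least the sum of the losses of the diagonal blocks. Data from one bin carry no information about another. It therefore suffices to bound the Bayes risk in a single bin and add the results.

Fix a nonempty bin. Let $n=n_b$ and $\Lambda=\Lambda_b$, and let $L$ be the diagonal matrix of its eigenvalues. Then $\Lambda I\preceq L\preceq e\Lambda I$ and $\|L-\Lambda I\|\le2h\Lambda$. We use the following consequence of the Gaussian divergence formula. If two covariance matrices $S,S'$ have all their eigenvalues comparable to $\Lambda$, then

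$$\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,S')\big)\lesssim\|S-S'\|_F^2/\Lambda^2. \tag{16}$$

**Part (a).** Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $\mathbb Eg'g^\top=I/2$. For $O\in O(n)$, set

$$x=L^{1/2}g,\qquad z=\begin{cases}OL^{1/2}g'&\text{if }\delta\le\sqrt{m/N},\\ L^{1/2}Og'&\text{otherwise.}\end{cases}$$

Both marginals have the required spectrum. In the first case, only directions with equal eigenvalues are correlated. In the second, correlations stay inside a bin of logarithmic width $h=\delta$. So the resulting law belongs to $\mathcal P(\lambda,\delta)$.

Compare two parameters $O,O'$. By (16), each pair contributes at most $C\|O-O'\|_F^2$ to the divergence. The unpaired target samples contribute nothing. The unpaired teacher samples contribute only in the first case. There,

$$\|OLO^\top-O'LO'^\top\|_F\le2\|L-\Lambda I\|\,\|O-O'\|_F ,$$

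so together they contribute at most $CNh^2\|O-O'\|_F^2=Cm\|O-O'\|_F^2$. In both cases, the whole data set satisfies

$$\mathrm{KL}\lesssim m\|O-O'\|_F^2,\qquad\|(W_O-W_{O'})L^{1/2}\|_F^2\ge\frac\Lambda4\|O-O'\|_F^2. \tag{17}$$

Suppose $n$ exceeds a large constant. A Hamming ball of relative radius $1/4$ contains at most an $e^{-cn^2}$ fraction of the skew-symmetric sign matrices. By (F3) and greedy selection, there are $e^{c'n^2}$ such matrices $S$ with $\|S\|\le C\sqrt n$ and pairwise squared Frobenius distances of order $n^2$.

Put $A=\epsilon S$ with $\epsilon=c_0/\sqrt{\max\{m,n\}}$, and let $O=(I+A)(I-A)^{-1}$. This matrix is orthogonal. For small $c_0$ we have $\|A\|\le1$, and the identity

$$O-O'=2(I-A)^{-1}(A-A')(I-A')^{-1}$$

shows that $\|O-O'\|_F^2\asymp\epsilon^2n^2=c_0^2\kappa(n)$. By (17), all divergences are at most $Cc_0^2n^2$. For sufficiently small $c_0$, Fano's inequality gives Bayes risk at least $c\Lambda\kappa(n)$ under the uniform prior.

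If $n$ is bounded by that constant, keep $O=I$ and compare the correlations $1/2$ and $1/2+c/\sqrt m$ between $g$ and $g'$. The marginals coincide, and by (16) the divergence is a small constant. Le Cam's two-point bound gives Bayes risk at least $c\Lambda/m\asymp\Lambda\kappa(n)$.

Summing over bins and applying (2) proves (a).

**Part (b).** Suppose $n\ge C_1m$ for a large constant $C_1$. Let $z=Ox$, with $O$ Haar-distributed in $O(n)$. Write $\mathbb P$ for the joint law of $O$ and the data. Obtain a second law $\mathbb Q$ by replacing the unpaired teacher samples with independent $\mathcal N(0,\Lambda I)$ vectors. By (16),

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\lesssim Nh^2n=mn .$$

Under $\mathbb Q$, the data determine $O$ on the span of the $m$ paired inputs. On the orthogonal complement, of dimension $n'=n-m$, it remains a uniformly random isometry onto the complement of the paired outputs.

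Let $\mathcal A$ be the event that the estimated block is within squared Frobenius distance $n'/4$ of $O$. Given the data, two values of $O$ that are consistent with the pairs and satisfy $\mathcal A$ are within squared distance $n'$ of each other. Their relative rotation on the complement therefore has trace at least $n'/2$. By (F4), $\mathbb Q(\mathcal A)\le2e^{-cn^2}$.

The data-processing inequality now gives, for large enough $C_1$,

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\le\frac12 .$$

The Bayes risk in this bin is thus at least $c\Lambda n$.

Finally, if $\nu_i(h)\ge3C_1m$ and $\lambda_i\in I_b$, then the fullest of the bins $b-1,b,b+1$ contains at least $\max\{C_1m,n_b\}$ eigenvalues. Hence

$$\sum_{i:\ \nu_i(h)\ge3C_1m}\lambda_i\lesssim\sum_{b:\ n_b\ge C_1m}\Lambda_bn_b ,$$

and summing the risks of these bins proves (b). ∎
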